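\documentclass[conference, onecolumn, a4paper]{IEEEtran}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Probability That Soft Covering Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ random codebook fails to soft-cover with doubly exponentially small probability. For total variation and finite alphabets, we find the logarithm of this probability, with its leading constant, at every rate above the mutual information and every positive decay exponent below that of the mean. The constant is a multi-letter noise stability, which is explicit for the binary symmetric channel with uniform input. For symmetric pairs with maximal correlation below one, we also find the tail in a range just above the mean, where its logarithm can exceed McDiarmid's bound by an exponential factor. At the second-order rate, with positive information variance and a logarithmic margin, we show that the failure probability falls into four cases. We give a single-letter leading constant in two of them, the order in a third, and the power of the block-length in the fourth.
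\end{abstract}

\section{Soft Covering}

Draw $M$ codewords independently from $Q_{X^n}$, pick one uniformly, and send it through a memoryless channel $Q_{Y|X}$. Wyner \cite{wyner} showed that the output distribution is close to $Q_{Y^n}$ when the rate exceeds $I(X;Y)$. Cuff \cite{cuff16} showed that exceptions are very rare. At a fixed rate, the total variation exceeds $e^{-\gamma_1 n}$ with probability at most $\exp(-e^{\gamma_2 n})$, for some $\gamma_1,\gamma_2>0$. At the second-order rate, increased by $c\log n/n$ with $c>2$, it exceeds $\varepsilon$ with probability at most $\exp(-n^d)$, for $d<c-1$. This paper asks for the true size of these two probabilities.

An example shows what to expect. Take a binary symmetric channel with crossover probability $1/4$ and uniform input, and let $m$ be the mean total variation. If a fraction $1/2+2t$ of the codewords begin with a one, then the first output letter alone has total variation $t$ from its target. For small $t$ this has probability about $e^{-8Mt^2}$. We show that nothing is more likely when $m\ll t\ll1$.

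A small bias is less effective, because it is masked by the fluctuations that the output density already has. Exceeding the mean by $t\ll m$ has a cost of order $Mmt$ in the exponent, over an exponentially wide range of $t$.

At the second-order rate a small bias does no harm to first order. The output density is about $1-\varepsilon$ times its target on most sequences, so there is room to absorb it. The codebook fails instead when a small fraction of its codewords crowd into a small set. An excess $t$ of order $\log n/\sqrt n$ then costs $3Mt\log(1/t)/(1-\varepsilon)$. For other channels the cost can be any power of $t$ between one and two.

\section{Literature}

The mean $m$ is well understood. Yagli and Cuff \cite{yagli} found its exact exponent, and Yassaee \cite{yassaee} its exact order. The second-order rate appears in \cite{watanabe}, and Wilde \cite[Appendix~D]{wilde} obtains a bounded remainder for the closely related problem of classical convex splitting. Merhav \cite{merhav} studies hypothesis testing exponents of typical codebooks.

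High probability statements were developed in \cite{cuff16,goldfeld} and extended to continuous alphabets in \cite{frey}. The strongest tail bound for total variation that we know of is due to Liu, Cuff and Verd\'u \cite[Theorem~31]{liu} and is combined with the exact exponent in \cite{yagli}. It follows from McDiarmid's inequality and says that the total variation $F$ satisfies
\begin{equation}
\PP(F>m+t)\le e^{-2Mt^2}. \label{mcd}
\end{equation}
This is our benchmark. Theorem~\ref{thm1} replaces the constant $2$ by the correct one. Theorems~\ref{thm2} and \ref{thm3} identify settings in which $Mt^2$ is the wrong order, by an exponential and a polynomial factor respectively.

Several ideas are borrowed. The inequality in Theorem~\ref{thm1} is a direct application of Klein and Rio \cite{klein}, who note that such bounds are sharp for moderate deviations of a fixed Donsker class. The bounds on its constant follow Witsenhausen \cite{wits}. Lemma~\ref{local} uses an exchangeable pair as in \cite{chatterjee}, and a convolution root as in \cite{sharpe}. The typical-set split is that of \cite{cuff16}. Lemma~\ref{transfer} adapts the weak convergence method of \cite{dupuis} to growing dimension, and Lemma~\ref{hyper} is a weighted form of the hypercontractivity of Ahlswede and G\'acs \cite{ag}.

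\section{Main Results}

Throughout, $X$ and $Y$ have finite supports $\mathcal X$ and $\mathcal Y$, logarithms are natural, and $I=I(X;Y)>0$. The codewords $x(1),\dots,x(M)$ of $\mathcal C$ are independent with law $Q_{X^n}$. Put
\begin{equation}
P_{Y^n|\mathcal C}=\frac1M\sum_{i=1}^M Q_{Y^n|X^n=x(i)},\qquad
Z=\frac{dP_{Y^n|\mathcal C}}{dQ_{Y^n}}-1,\qquad
F=\|P_{Y^n|\mathcal C}-Q_{Y^n}\|_{TV}=\tfrac12\|Z\|_1 .
\end{equation}
Norms and inner products are taken under the marginals of $Q_{X,Y}$ or their products. Let $m=\E F$. The quantity of interest is
\begin{equation}
\Lambda_n(z)=-\log\PP(F>z).
\end{equation}
We write $a_n\sim b_n$ if $a_n/b_n\to1$.

Let $Tu(x)=\E[u(Y)|X=x]$, with adjoint $T^*$. The same symbols denote the $n$-fold operators. The maximal correlation $\rho$ is the norm of $T$ on mean-zero functions. Define
\begin{equation}
\sigma^2=\sup_{k\ge1}\ \max_{A\subset\mathcal Y^k}\Var\,\PP(Y^k\in A\,|\,X^k).
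\end{equation}
Let $\delta_\alpha(y)=d_\alpha(Q_{X|Y=y},Q_X)$, where $d_\alpha$ is R\'enyi divergence, and set
\begin{equation}
E(R)=\max_{1\le\alpha\le2}\Big\{-\log\E\, e^{-\frac{\alpha-1}{\alpha}(R-\delta_\alpha(Y))}\Big\},\qquad
E_0(R)=\max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}\big(R-\E\,\delta_\alpha(Y)\big).
\end{equation}
For $M=\lceil e^{nR}\rceil$ and $R>I$, \cite[Theorem~1]{yagli} states that $m=e^{-n(E(R)+o(1))}$. We have $0<E(R)\le E_0(R)\le(R-I)/2$. The middle inequality is Jensen's, and it is strict unless $\delta_\alpha$ is constant for the $\alpha$ that attains $E(R)$.

\begin{theorem}[Fixed rate]\label{thm1}
For all $n$, $M$ and $t>0$,
\begin{equation}
\PP(F>m+t)\le\exp\Big(-\frac{Mt^2}{2\sigma^2+4m+3t}\Big),
\qquad\text{and}\qquad
\frac{\arcsin\rho^2}{2\pi}\le\sigma^2\le\frac{\rho^2}{4}. \label{finite}
\end{equation}
Let $M=\lceil e^{nR}\rceil$ with $R>I$, and let $t=t_n\to0$. If $t/m\to\infty$, or if $t\ge e^{-\gamma n}$ for some $\gamma<E_0(R)$, then
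\begin{equation}
\Lambda_n(m+t)\sim\frac{Mt^2}{2\sigma^2}.
\end{equation}
In particular, for $0<\gamma<E(R)$,
\begin{equation}
\PP(F>e^{-\gamma n})=\exp\Big(-\frac{1+o(1)}{2\sigma^2}\,e^{n(R-2\gamma)}\Big).
\end{equation}
\end{theorem}

The two bounds on $\sigma^2$ differ by a factor of at most $\pi/2$. The upper one is attained, with $k=1$, if a balanced $\pm1$ function of $Y$ achieves $\rho$. This covers the binary symmetric channel with uniform input. We do not have a single-letter formula for $\sigma^2$ in general.

If $E_0(R)>E(R)$, Theorem~\ref{thm1} includes deviations exponentially smaller than the mean. The next theorem treats such deviations in the main case where $E_0=E$. Call $Q_{X,Y}$ \emph{symmetric} if the law of $Q_{Y|X}(y|X)/Q_Y(y)$, with $X$ drawn from $Q_X$, does not depend on $y$. Additive noise on a finite group with uniform input is an example. The law of $Z(y)$ then does not depend on $y$ either, and its smoothed density at zero is
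\begin{equation}
p_n=(n/m)^2\,\E\big[\,m/n-|Z(y)|\,\big]_+ .
\end{equation}

\begin{theorem}[Close to the mean]\label{thm2}
Let $Q_{X,Y}$ be symmetric with $\rho<1$, and let $M=\lceil e^{nR}\rceil$ with $R>I$. There is a $\kappa>0$ such that, whenever $e^{-\kappa n}\le t/m\to0$,
\begin{equation}
\Lambda_n(m+t)\sim\frac{Mt}{\rho^2p_n}=\Theta(Mmt).
\end{equation}
If also $R>4d_3-3d_2$, where $d_\alpha=d_\alpha(Q_{X,Y},Q_XQ_Y)$, then $\Lambda_n(m+t)\sim\rho^{-2}(t/m)\,e^{nd_2}$.
\end{theorem}

This exceeds the exponent in \eqref{mcd} by a factor of order $m/t$, which can be $e^{\kappa n}$.

For the second-order rate, let $\imath$ be the information density and put
\begin{equation}
V=\Var\imath,\qquad V_X=\Var\E[\imath|X],\qquad V_Y=\Var\E[\imath|Y].
\end{equation}
A capacity-achieving input has $V_X=0$, and the erasure channel with uniform input has $V_Y=V$. When $V_Y<V$, the form $v(u)=\|u\|_2^2-\Cov(u(Y),\imath)^2/V$ is positive on nonzero mean-zero functions $u$ on $\mathcal Y$. Maximizing over these, define
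\begin{equation}
\lambda=\max_u\frac{\|u\|_2^2+\|Tu\|_2^2}{v(u)},\qquad
\bar s=\max\Big\{s^*,\ \max_u\frac{\|Tu\|_2^2}{v(u)}\Big\},\qquad
s^*=\sup_{P_X\ne Q_X}\frac{D(P_Y\|Q_Y)}{D(P_X\|Q_X)},
\end{equation}
where $P_Y$ is the output induced by $P_X$. Let $\varphi$ and $\mathcal Q$ be the standard normal density and tail.

\begin{theorem}[Second order rate]\label{thm3}
Let $V>0$, $\varepsilon\in(0,1)$, $a=\mathcal Q^{-1}(\varepsilon)$ and $c>0$. Let
\begin{equation}
\log M=nI+a\sqrt{nV}+c\log n+O(1),\qquad t=\frac{c\,\varphi(a)\log n}{\sqrt{nV}}.
\end{equation}
\begin{itemize}
\item[(a)] If $V_Y<V$ and $V_X>0$, then $\Lambda_n(\varepsilon)\sim Mt^2/(2\sigma_\varepsilon^2)$. Here $\sigma_\varepsilon^2=\PP(N_1>a,N_2>a)-\varepsilon^2$, for jointly standard normal $N_1,N_2$ with correlation $V_X/V$.
\item[(b)] If $V_Y=V$, then $\Lambda_n(\varepsilon)=\Theta(Mt^2)$.
\item[(c)] If $V_Y<V$, $V_X=0$ and $\lambda\ge2$, then $\Lambda_n(\varepsilon)=Mt^{2-2/\lambda+o(1)}$.
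\item[(d)] If $V_Y<V$, $V_X=0$ and $\lambda<2$, then $\bar s<1$ and
\begin{equation}
\Lambda_n(\varepsilon)\sim\frac{1/\bar s-1}{1-\varepsilon}\,Mt\log\frac1t .
\end{equation}
\end{itemize}
\end{theorem}

A noisy binary symmetric channel with uniform input is in case (d), with $\bar s=\rho^2$. There the gain over $Mt^2$ is of order $\sqrt n$. For the binary symmetric channel with erasures and uniform input, both quadratic forms are diagonal in the basis of one odd and one even function, so $\lambda=\max\{1+\rho^2,V/(V-V_Y)\}$. Thus $\Lambda_n(\varepsilon)=Mt^{2V_Y/V+o(1)}$ when $V/2\le V_Y<V$, and every power between one and two occurs.

\medskip
In the proofs, $x$ and $y$ denote sequences, $L(x,y)=Q_{Y^n|X^n}(y|x)/Q_{Y^n}(y)$, and $\hat P$ is the empirical distribution of the codewords. We write $Pf=\int f\,dP$, and $Q$ stands for $Q_{X^n}$ or $Q_{Y^n}$ as the argument requires. Types are compared in the maximum norm. The constants $C,c_0>0$ may change from line to line. We use three groups of known results.

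\emph{Concentration.} Let $\mathcal F=-\mathcal F$ be a class of functions on $\mathcal X^n$ bounded by $U$. Put $\Xi=\sup_{f\in\mathcal F}\hat Pf$ and $\Sigma=\sup_fQf^2+2U\E\Xi$. If every $f$ has mean zero, then \cite[Theorems~1.1 and 1.2]{klein}
\begin{equation}
\PP\big(\pm(\Xi-\E\Xi)\ge z\big)\le\exp\Big(-\frac{Mz^2}{2\Sigma+3Uz}\Big). \label{kr}
\end{equation}
Without centering, for a universal constant $C$,
\begin{equation}
\PP\big(|\Xi-\E\Xi|\ge z\big)\le C\exp\Big(-\frac{Mz^2}{C(\Sigma+Uz)}\Big). \label{tal}
\end{equation}
This is \cite[Theorem~1.4]{talagrand}, whose variance term $\E\sup_f\hat Pf^2$ is at most $C\Sigma$ by symmetrization, contraction \cite{lt}, and $\sup_f|Qf|\le\E\Xi$.

\emph{Moderate deviations} \cite{petrov}. If $f=f_n$ is centered and uniformly bounded, $\Var f\to\varsigma^2>0$, $z\to0$ and $Mz^2\to\infty$, then Kolmogorov's exponential bounds give
\begin{equation}
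-\log\PP(\hat Pf>z)\sim Mz^2/(2\varsigma^2). \label{kol}
\end{equation}
If $S$ is a sum of $n$ independent, centered, uniformly bounded variables with $\Var S=\Theta(n)$, then Cram\'er's theorem gives
\begin{equation}
\PP\big(S>z\sqrt{\Var S}\big)=\mathcal Q(z)\big(1+O((1+|z|^3)/\sqrt n)\big),\qquad|z|\le n^{1/6}. \label{cramer}
\end{equation}

\emph{Hypercontractivity} (\cite{ag}; see \cite[Theorems~1 and 3]{agkn}). Let $p^*(q)$ be the least $p\ge1$ such that $\|Tf\|_q\le\|f\|_p$ for all $f$. It is the same for every $n$, and $p^*(q)/q$ decreases to $s^*$ as $q\to\infty$. Always $p^*(2)\le2$, and $p^*(2)<2$ if $\rho<1$.

\begin{proof}[Proof of Theorem~\ref{thm1}]
Since $F=\max_A\hat P(T\one_A-Q(A))$, the tail bound in \eqref{finite} is \eqref{kr} with $U=1$. Maximal correlation tensorizes \cite{wits}, so $\Var T\one_A\le\rho^2/4$. For the other bound on $\sigma^2$, let $u$ achieve $\rho$ and take $A=\{\sum_{i\le k}u(y_i)>0\}$. Then $\|T\one_A\|_2^2$ is the probability that two conditionally independent outputs of the same input both lie in $A$. The two sums have correlation $\rho^2$, so this probability tends to $1/4+(\arcsin\rho^2)/(2\pi)$, while $Q(A)\to1/2$.

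It remains to bound the failure probability from below. Note that $Mt^2\to\infty$, since $E\le E_0<R/2$. Let $\mathcal T$ be the set of $y$ with type within $n^{-1/4}$ of $Q_Y$. Write $F=F_1+F_2$, where $F_1=\frac12\|Z\one_{\mathcal T}\|_1$.

We claim that $\E F_1=o(t)$. This is clear if $t/m\to\infty$. Otherwise let $\alpha$ attain $E_0(R)$. Independent centered variables satisfy $\E|\sum\zeta_i|^\alpha\le2\sum\E|\zeta_i|^\alpha$ \cite{bahr}. Hence, uniformly on $\mathcal T$,
\[
\E|Z(y)|\le4\exp\Big(-\frac{\alpha-1}{\alpha}\Big(\log M-\sum_i\delta_\alpha(y_i)\Big)\Big)=e^{-n(E_0(R)+o(1))}=o(t).
\]

Fix $\eta>0$. The term $F_2$ is a supremum over centered functions with variance at most $Q(\mathcal T^c)=o(1)$, and $\E F_2=m-o(t)$. By \eqref{kr}, $\PP(F_2\le m-\eta t)\le e^{-KMt^2}$ eventually, for every constant $K$.

Now fix $k$ and $A\subset\mathcal Y^k$ with $\Var T\one_A>0$. Put $\chi=(\one_A(y_1,\dots,y_k)-\frac12)\one_{\mathcal T}$ and $f=T\chi-Q\chi$. Then $F_1\ge\langle\chi,Z\rangle=\hat Pf$ and $\Var f\to\Var T\one_A$. By \eqref{kol},
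\[
\PP(F>m+t)\ge\PP(\hat Pf>(1+\eta)t)-\PP(F_2\le m-\eta t)
=\exp\Big(-\frac{(1+\eta)^2+o(1)}{2\Var T\one_A}Mt^2\Big).
\]
Let $\eta\to0$ and optimize over $A$.
\end{proof}

Theorem~\ref{thm2} rests on the fact that a small fixed perturbation changes the mean only quadratically.

\begin{lemma}\label{local}
Under the assumptions of Theorem~\ref{thm2}, $Mm^2\ge c_0e^{nI}$ and $p_n=\Theta(1/m)$. Let $\kappa_0=\min\{I,R-I\}/4$ and $q\in[2,3]$. Uniformly over mean-zero functions $u$ on $\mathcal Y^n$,
\begin{equation}
\tfrac12\E\|Z+u\|_1=m+(1+o(1))\frac{p_n}{2}\|u\|_2^2+O\big(m^{1-q}\|u\|_q^q+me^{-\kappa_0n}\big). \label{quad}
\end{equation}
If $R>4d_3-3d_2$, then $mp_n\to1/(2\pi)$ and $2\pi Mm^2\sim e^{nd_2}$.
\end{lemma}

\begin{proof}
Fix $y$. Then $Z=Z(y)$ is a centered sum of $M$ independent copies of $\xi=L(x(1),y)/M$. Let $S=\imath(X^n;Y^n)$ under the joint law. Symmetry and a change of measure give $M\E[\xi k(\xi)]=\E k(e^S/M)$ for every function $k$. Define a scale $\omega$ by $H(\omega)=1$, where
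\[
H(z)=M\E\min\{\xi^2/z^2,\xi/z\}=z^{-1}\E\min\{e^S/(Mz),1\}.
\]
Eventually $\PP(S\ge nI)\ge1/3$, so $\omega\ge\frac13\min\{e^{nI}/(M\omega),1\}$. Therefore $M\omega^2\ge e^{nI}/9$. Put $\Gamma=e^{\kappa_0n}$. Uniformly for $z\ge\omega/\Gamma$, it follows that $Mz^2\to\infty$ and that $b=\log(Mz)\ge n(I+c_0)$.

Obtain $S'$ from $S$ by resampling one uniformly chosen term, and let $K>0$ bound $|S-S'|$. Since $(S,S')$ is exchangeable,
\[
c_0\PP(S>b)\le\tfrac1n\E[S-nI;S>b]=\E[S-S';S>b\ge S'].
\]
So $\PP(S>b)$ is at most a constant times each of $\PP(b-K<S\le b)$ and $\PP(b<S\le b+K)$. The second comparison makes the tail of $S$ decay geometrically. In terms of $\xi$, the two comparisons give
\begin{equation}
M\E[\xi^2/z^2;\xi\le z]\ge c_0H(z)\quad(z\ge\omega/\Gamma),\qquad
M\E[\xi/\omega;\xi>B\omega]\le CB^{-c_0}\quad(B\ge1). \label{two}
\end{equation}
Also $M\E[\xi^2/\omega^2;\xi\le B\omega]\le B$. Splitting the summands at $B\omega$ shows that the sequence $Z/\omega$ is uniformly integrable.

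Let $1\le|\theta|\le\Gamma$ and $z=\omega/|\theta|$, so that $H(z)\ge|\theta|$ and eventually $z\ge2/M$. Let $\xi'$ be an independent copy of $\xi$. Use $1-\cos r\ge r^2/3$ for $|r|\le1$, together with $\PP(\xi'\le2/M)\ge1/2$ and $(\xi-\xi')^2\ge\xi^2/2-\xi'^2$. By \eqref{two},
\[
M\big(1-|\E e^{i\xi/z}|^2\big)\ge\frac{M}{3z^2}\E\big[(\xi-\xi')^2;\xi\le z,\ \xi'\le2/M\big]\ge c_0|\theta|-\frac{2}{Mz^2}.
\]
Hence, for large $n$,
\begin{equation}
|\E e^{i\theta Z/\omega}|\le e^{-c_0|\theta|},\qquad1\le|\theta|\le\Gamma. \label{cf}
\end{equation}
Every subsequential limit of $Z/\omega$ is infinitely divisible. By \eqref{cf}, its convolution square root has a real-analytic density, which is positive almost everywhere. So the limit has a density that is positive everywhere. Uniform integrability now gives $m=\Theta(\omega)$.

Next,
\[
\phi(z):=\tfrac12\E|Z+z|=\frac{\omega}{2\pi}\int_{\mathbb R}\frac{1-\E\cos(\theta(Z+z)/\omega)}{\theta^2}\,d\theta .
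\]
Let $\tilde\phi$ be the same integral over $|\theta|\le\Gamma$. Then $|\phi-\tilde\phi|\le\omega/\Gamma$, and \eqref{cf} gives $|\tilde\phi''|\le C/\omega$ and $|\tilde\phi'''|\le C/\omega^2$. Along a convergent subsequence, $\omega\tilde\phi''(0)$ tends to the limiting density at zero, by dominated convergence. Thus $\tilde\phi''(0)=\Theta(1/m)$, and
\[
p_n=(n/m)^2\big(\phi(m/n)+\phi(-m/n)-2\phi(0)\big)\sim\tilde\phi''(0).
\]
The remainder in the second-order Taylor expansion of $\tilde\phi$ is at most $C\min\{z^2/m,|z|^3/m^2\}\le Cm^{1-q}|z|^q$. Setting $z=u(y)$ and averaging over $y$ removes the linear term and proves \eqref{quad}.

Finally, $\E(M\xi)^\alpha=e^{n(\alpha-1)d_\alpha}$, so $R>4d_3-3d_2$ is Lyapunov's condition. In that case $Z$ is asymptotically normal with variance $(e^{nd_2}-1)/M$, and all the limits above are centered Gaussians. This gives the last two claims.
\end{proof}

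\begin{proof}[Proof of Theorem~\ref{thm2}]
We show that $F$ is essentially a function of a low-dimensional projection of the codebook.

Take an orthonormal eigenbasis $e_0=1,e_1,\dots$ of the single-letter operator $TT^*$, where $e_1$ has eigenvalue $\rho^2$. Let $\Pi$ project onto the span of the products $\prod_i e_{j_i}(x_i)$ that have between $1$ and $k=\lceil\beta n\rceil$ nonconstant factors. Fix $0<\zeta<\min\{I,E(R)\}/2$. For small $\beta>0$ and large $n$, the rank $N$ of $\Pi$ and the maximum norm of every unit vector in its range are at most $e^{\zeta n}$. Choose
\[
0<3\kappa<\min\{\kappa_0,\ 2\beta\log(1/\rho),\ E(R)/2\}.
\]
Let $\hat g=d\hat P/dQ-1$ and $g=\Pi\hat g$. Then $Z=T^*\hat g=T^*g+Z^\perp$, where $Z^\perp=T^*(\hat g-g)$. By Lemma~\ref{local}, $\E\|g\|_2\le\sqrt{N/M}=o(t)$.

Fix $g_0$ in the range of $\Pi$ with $\|g_0\|_2\le m$. With $\chi$ ranging over $\pm1$ functions,
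\[
\|Z^\perp+T^*g_0\|_1=\max_\chi\hat P\big(f_\chi+\langle\chi,T^*g_0\rangle\big),\qquad f_\chi=T\chi-Q\chi-\Pi T\chi .
\]
Here $\|f_\chi\|_2\le\rho^k$ and $\|f_\chi\|_\infty\le2+e^{\zeta n}$. The mean of the maximum is within $\sqrt{N/M}$ of $\E\|Z+T^*g_0\|_1\le3m$. So in \eqref{tal}, with $z=t/n$, we have $\Sigma+Uz=O(e^{-3\kappa n})$. A deviation of $t/n$ therefore has probability at most $C\exp(-c_0Mm^2e^{\kappa n}/n^2)$.

The ball of such $g_0$ has a $(t/n)$-net of size $e^{O(nN)}$, and $nN=o(Mm^2)$. The norm and its mean are both $1$-Lipschitz in $g_0$. Hence, outside an event of probability $e^{-Mm^2}$,
\begin{equation}
\|Z^\perp+T^*g_0\|_1=\E\|Z+T^*g_0\|_1+o(t)\quad\text{for all such }g_0\text{ simultaneously}. \label{net}
\end{equation}

Let $s^2=2t/(\rho^2p_n)$, so that $s=\Theta(\sqrt{mt})=o(m)$. Since $p^*(2)<2$, duality gives a $q\in(2,3]$ with $\|T^*g_0\|_q\le\|g_0\|_2$. Also $m^{1-q}s^q=o(t)$. Insert \eqref{quad} in \eqref{net} and then take $g_0=g$. Outside the exceptional event,
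\begin{equation}
F=m+t\,\frac{\|T^*g\|_2^2}{\rho^2s^2}+o(t)\qquad\text{whenever }\|g\|_2\le2s. \label{reduce}
\end{equation}
Apply \eqref{kr} to the unit sphere of the range of $\Pi$. As $e^{\zeta n}s\to0$, for each fixed $b>0$ we get
\begin{equation}
\PP(\|g\|_2\ge bs)\le\exp\big(-(1-o(1))\,b^2Ms^2/2\big). \label{gtail}
\end{equation}

Fix $\eta\in(0,1)$. Since $\|T^*g\|_2\le\rho\|g\|_2$, \eqref{reduce} shows that $F>m+t$ requires either $\|g\|_2\ge(1-\eta)s$ or the exceptional event. Conversely, let $e(x)=e_1(x_1)$, so that $\|T^*g\|_2\ge\rho\hat Pe$. By \eqref{kol}, the event $\hat Pe>(1+\eta)s$ has probability $\exp(-((1+\eta)^2+o(1))Ms^2/2)$. Removing $\{\|g\|_2>2s\}$ and the exceptional event does not change this estimate, and on the remainder $F>m+t$. With \eqref{gtail}, this gives $\Lambda_n(m+t)\sim Ms^2/2=Mt/(\rho^2p_n)$. Lemma~\ref{local} gives the other two forms.
\end{proof}

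We turn to the setting of Theorem~\ref{thm3}. Let $\mathcal T_X$ contain the $x$ with type within $n^{-1/4}$ of $Q_X$. Let $\mathcal T_Y$ contain the $y$ with type within $n^{-1/2}\log^{2/3}n$ of $Q_Y$. Both complements have probability smaller than every power of $1/n$. For $\ell\in\{0,\sqrt{\log n}\}$, define
\[
\mathcal A=\{(x,y):x\in\mathcal T_X,\ L(x,y)\le Me^{-\ell}\},\qquad L_1=L\one_{\mathcal A}.
\]
Under the joint law of $(X^n,Y^n)$, and for $A\subset\mathcal Y^n$, put
\begin{align*}
\mu&=\PP(\mathcal A^c), & h(x)&=\PP(\mathcal A^c|x), & w(y)&=\PP(\mathcal A^c|y),\\
W(A)&=Q(w\one_A), & g_A(x)&=\PP(\mathcal A,\,Y^n\in A|x), & f_A&=h+g_A,\\
\psi(y)&=\E[L_1|y]/M, & \psi^*&=\max_x\E[L_1|x]/M .
\end{align*}
Then $g_A\le T\one_A\le f_A\le1$, both $\psi$ and $\psi^*$ are at most $e^{-\ell}$, and $Qf_A-Q(A)=\mu-W(A)$.

The split of \cite{cuff16} gives
\begin{equation}
F\le\hat Ph+\int[\hat PL_1(\cdot,y)-1]_+\,dQ(y)=\mu+\max_A\big\{(\hat P-Q)f_A-W(A)\big\}. \label{up}
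\end{equation}
There is a matching lower bound when $\ell=0$. Let $b(x)=\E[M/L;L>M|x]$ on $\mathcal T_X$, and $b(x)=1$ elsewhere. Test the two output distributions on the union of $A$ and the sets $\{y:L(x(i),y)>M\}$ with $x(i)\in\mathcal T_X$. Each of the latter has $Q$-measure $b(x(i))/M$. So for every $A$,
\begin{equation}
F\ge\mu+(\hat P-Q)f_A-W(A)-\hat Pb. \label{low}
\end{equation}
Finally, let $V'=V-V_Y$, let $j=\E[\imath|Y=\cdot\,]-I$ on $\mathcal Y$, and put $G(y)=n^{-1/2}\sum_ij(y_i)$.

\begin{lemma}\label{est}
\begin{itemize}
\item[(i)] $\mu=\varepsilon-(1+o(1))t$, $\Var h\to\sigma_\varepsilon^2$, and $Qb=O(n^{-1/2})$.
\item[(ii)] If $V_X=0$, then $h\to\varepsilon$ uniformly on $\mathcal T_X$, and $\psi^*=O(e^{-\ell}/\sqrt n)$. Moreover $P|h-\mu|+Pb=O(n^{-1/2})$ uniformly over $P$ with $D(P\|Q)\le1$.
\item[(iii)] If $V'>0$, then uniformly on $\mathcal T_Y$,
\[
w\ge n^{-o(1)}e^{-G^2/(2V')},\qquad\psi\le Ce^{-\ell}n^{-1/2}(\log n)^3\,w .
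\]
Moreover $W(A)\to0$ implies $Q(A)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $S=\imath(X^n;Y^n)$ and $\theta=\log M-\ell$.

(i) The Berry--Esseen theorem gives the estimate of $\mu$. It also shows that $S$ lies in any unit interval with probability $O(n^{-1/2})$, and summing over intervals bounds $Qb$. Up to $o(1)$, $Qh^2$ is the probability that the information densities of two conditionally independent outputs both exceed $\theta$. They have correlation $V_X/V$, so the central limit theorem gives the limit of $\Var h$.

(ii) Let $\Delta(x)$ be the distance from the type of $x$ to $Q_X$. Given $x\in\mathcal T_X$, $S$ has mean $nI$ and variance $n(V+O(\Delta))$. Berry--Esseen gives $h=\mu+O(n^{-1/2}+\Delta)$ and $b=O(n^{-1/2})$ on $\mathcal T_X$, and it gives the bound on $\psi^*$. Hoeffding's inequality implies $Qe^{n\Delta^2}=O(1)$. The variational inequality
\begin{equation}
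Pf\le D(P\|Q)+\log Qe^f \label{dv}
\end{equation}
then gives $P\Delta^2=O(1/n)$. Thus $P\Delta$ and $P(\mathcal T_X^c)$ are both $O(n^{-1/2})$.

(iii) Given $y\in\mathcal T_Y$, $S$ has mean $nI+\sqrt nG$ and variance $nV'+O(\sqrt n\log^{2/3}n)$. The standardized value of $\theta$ is
\[
z=(a\sqrt V-G)/\sqrt{V'}+o(1)=O(\log^{2/3}n).
\]
By \eqref{cramer}, $w\ge\PP(S>\theta|y)=\mathcal Q(z)(1+O(n^{-1/2}\log^2n))$. This proves the first bound. It also proves the last claim, because $G$ is bounded in probability.

Lowering $\theta$ by $\log^2n$ changes $z$ by $O(n^{-1/2}\log^2n)$, and $(\log\mathcal Q)'(z)=O(1+|z|)$. So \eqref{cramer} gives
\[
\PP(\theta-\log^2n<S\le\theta|y)\le Cn^{-1/2}(\log n)^3w .
\]
Now $e^\ell\psi$ is at most this probability plus $e^{-\log^2n}$. The last term is absorbed because $w\ge e^{-O(\log^{4/3}n)}$.
\end{proof}

The next lemma shows that failure costs almost as much as a change in the law of the codewords. Define
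\[
J(r)=\inf\big\{D(P\|Q):(P-Q)f_A\ge r+W(A)/2\text{ for some }A\big\}.
\]

\begin{lemma}\label{transfer}
Let $r>0$, $\eta\in(0,1)$ and $d=\Lambda_n(\mu+r)/M<\infty$. Put
\[
\mathcal E=M^{-1/2}+Q\min\{\psi/w,\sqrt{2\psi}\}+\sqrt{6d\psi^*},
\]
with $\psi/w=\infty$ where $w=0$. If $\mathcal E<\eta r$, then $d\ge(1-\mathcal E/(\eta r))\,J((1-\eta)r)$.
\end{lemma}

\begin{proof}
Work under the law of the codebook conditioned on $F>\mu+r$. Its relative entropy with respect to the original law is $Md$. Let $\nu_i$ be the law of $x(i)$ given the earlier codewords, and let $\bar\nu=M^{-1}\sum_i\nu_i$. Convexity and the chain rule give
\[
\E D(\bar\nu\|Q)\le\frac1M\sum_i\E D(\nu_i\|Q)=d .
\]
Put $N(y)=(\hat P-\bar\nu)L_1(\cdot,y)$ and $\Upsilon=|(\hat P-\bar\nu)h|+Q[N-w/2]_+$. By \eqref{up}, some $A$ satisfies $(\bar\nu-Q)f_A\ge r+W(A)/2-\Upsilon$. Hence $D(\bar\nu\|Q)\ge J((1-\eta)r)$ on the event $\Upsilon\le\eta r$. By Markov's inequality, it suffices to show that $\E\Upsilon\le\mathcal E$.

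Both $(\hat P-\bar\nu)h$ and $N(y)$ are averages of martingale differences. The first has second moment at most $1/M$. For the second, let $B_i=\{d\nu_i/dQ>2\}$. In the $i$th difference, split $L_1$ into $L_1\one_{B_i^c}$ and $L_1\one_{B_i}$, and center each part under $\nu_i$. This gives $N=N'+N''$.

Since $\nu_i\le2Q$ outside $B_i$, orthogonality gives $\E N'(y)^2\le2\psi(y)$. As $[z-w/2]_+\le z^2/(2w)$, it follows that $\E[N'-w/2]_+\le\min\{\psi/w,\sqrt{2\psi}\}$.

For $z\ge2$ we have $z\log z-z+1\ge z/6$, so $\nu_i(B_i)\le6D(\nu_i\|Q)$. Also $\int L_1(x,y)^2dQ(y)\le M\psi^*$ for every $x$. Orthogonality gives $\E\|N''\|_2^2\le6d\psi^*$. Adding the three estimates completes the proof.
\end{proof}

To bound $J$ we must control $T\one_A$ by $W(A)$, which can be much smaller than $Q(A)$. For $q\ge2$, call $p$ \emph{admissible} for $q$ if
\[
p>\max\Big\{p^*(q),\ \max_u\frac{\|u\|_2^2+(q-1)\|Tu\|_2^2}{v(u)}\Big\}.
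\]
The right side divided by $q$ tends to $\bar s$ as $q\to\infty$.

\begin{lemma}\label{hyper}
If $V'>0$ and $p$ is admissible for $q$, then uniformly in $A$,
\[
\|T\one_A\|_q\le n^{o(1)}W(A)^{1/p}+Q(\mathcal T_Y^c)^{1/q}.
\]
\end{lemma}

\begin{proof}
We first show that for all sufficiently small $|\tau|$ and all $f\ge0$ on $\mathcal Y$,
\begin{equation}
\|Tf\|_q^p\le\E\big[f(Y)^pe^{\tau j(Y)+V'\tau^2/2}\big]. \label{single}
\end{equation}
Normalize $f=1+u$ with $u$ of mean zero, so that $u$ ranges over a compact set. At $\tau=0$ the inequality is strict for $u\ne0$, since $p>p^*(q)$. Near $(u,\tau)=(0,0)$, the right side minus the left side equals
\[
\frac V2\Big(\tau+\frac{p\langle u,j\rangle}{V}\Big)^2+\frac p2\Big(p\,v(u)-\|u\|_2^2-(q-1)\|Tu\|_2^2\Big)+O(\|u\|_2^3+|\tau|^3).
\]
Here we used $\langle u,j\rangle=\Cov(u(Y),\imath)$ and $\|j\|_2^2+V'=V$. The quadratic part is positive definite, so compactness proves \eqref{single}.

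The inequality tensorizes, even if $p>q$. Indeed, let $\nu$ be the weighted measure on its right side. Let $T_1$ act on the first letter and $T_2$ on the rest. By \eqref{single} and Minkowski's inequality, with norms taken in the first letter only,
\[
\|T_1T_2f\|_q\le\|T_2f\|_{L^p(\nu)}\le T_2\|f\|_{L^p(\nu)},
\]
and induction applies. Taking $\tau=\beta/\sqrt n$ with $\beta=o(\sqrt n)$ gives
\[
\|T\one_B\|_q^p\le Q\big(\one_Be^{\beta G+V'\beta^2/2}\big)\qquad\text{for all }B\subset\mathcal Y^n.
\]
Cut $A\cap\mathcal T_Y$ into the $O(\log^{2/3}n)$ slices on which $k\le G<k+1$, for integer $k$. On slice $k$ take $\beta=-k/V'$. The exponent is then $((G-k)^2-G^2)/(2V')$, so the right side is at most $n^{o(1)}W(A)$ by Lemma~\ref{est}(iii). Sum the norms over the slices and add the contribution of $\mathcal T_Y^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
In case (d), $1+\rho^2\le\lambda<2$, so $s^*\le p^*(2)/2<1$. Also $\|Tu\|_2^2/v(u)\le\lambda-1<1$. Hence $\bar s<1$. Throughout, $\eta>0$ is small and is sent to zero after $n\to\infty$.

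\emph{Upper bounds on $\Lambda_n(\varepsilon)$.} Take $\ell=0$. Suppose that $P$ and $A$ satisfy
\begin{equation}
W(A)=o(t),\qquad Pb=o(t),\qquad(P-Q)f_A\ge(1+\eta)t. \label{cond}
\end{equation}
By \eqref{low}, Lemma~\ref{est}(i) and Chebyshev's inequality, a codebook drawn i.i.d.\ from $P$ has $F>\varepsilon$ with probability tending to one. Data processing for this event gives
\begin{equation}
\Lambda_n(\varepsilon)\le(1+o(1))\big(MD(P\|Q)+\log2\big).
\end{equation}
We use two kinds of $P$: a small tilt, and a mixture with a cluster.

For the tilt, suppose that $W(A)=o(t)$ and $t=o(\Var f_A)$. Take $dP/dQ=1+s(f_A-Qf_A)$ with $s=(1+\eta)t/\Var f_A\to0$. Then $P\le2Q$, so \eqref{cond} holds, and $D(P\|Q)\sim s^2\Var f_A/2$. Therefore
\begin{equation}
\Lambda_n(\varepsilon)\le(1+o(1))\frac{Mt^2}{2\Var f_A}. \label{tilt}
\end{equation}
For (a), take $A=\emptyset$. For (b), fix a letter $y_0$ with $Q_{Y|X}(y_0|\cdot)$ nonconstant. Here $L$ is a function $L(y)$ of the output on the support of the joint law. Take $A=\{y:L(y)\le M,\ y_1=y_0\}$. Then $W(A)\le Q(\mathcal T_X^c)$, and
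\[
\E[f_A|X_1]\to\varepsilon+(1-\varepsilon)Q_{Y|X}(y_0|X_1).
\]
So $\Var f_A$ is bounded away from zero, as required.

For (c) and (d), take a nonzero mean-zero $u$, with its sign chosen so that $\Cov(u(Y),\imath)\le0$. Put
\[
U(y)=\frac1{\sqrt n}\sum_{i=2}^nu(y_i),\qquad z=\sqrt{2(1+\eta)v(u)\log(1/t)},\qquad A_u=\{U>z\}.
\]
The residual $u(Y)-\Cov(u(Y),\imath)(\imath-I)/V$ has variance $v(u)$. On $\{U>z,\ L>M\}$, the sum of the $n$ residuals is at least $\sqrt n(z-O(1))$. By \eqref{cramer}, $W(A_u)\le t^{1+\eta+o(1)}=o(t)$.

Suppose $\lambda>2$. Let $u$ attain $\lambda$, and take $2(1+\eta)<\lambda$. The values of $u$ at two conditionally independent outputs have covariance $\|Tu\|_2^2$. The moderate deviation principle for i.i.d.\ vectors \cite[Theorem~3.7.1]{dz}, which gives the Gaussian exponent, yields
\[
\|T\one_{A_u}\|_2^2=\exp\Big(-\frac{(1+o(1))z^2}{\|u\|_2^2+\|Tu\|_2^2}\Big)=t^{2(1+\eta)/\lambda+o(1)}.
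\]
(If the two values coincide almost surely, use the one-dimensional statement.) Let $A=A_u\cap\{y_1=y_0\}$. By independence, $\Var T\one_A\ge c_0\|T\one_{A_u}\|_2^2$. The function $h+T\one_A-f_A$ takes values in $[0,1]$ and has mean $W(A)=o(t)$. Also $\Var h=o(t)$ by Lemma~\ref{est}(ii). Thus $\Var f_A\ge t^{2(1+\eta)/\lambda+o(1)}$, and \eqref{tilt} gives the upper bound in (c) for $\lambda>2$.

For the cluster, suppose that $s\in(0,1]$ and that sets $A$ and $B\subset\mathcal X^n$ satisfy
\begin{equation}
W(A)=o(t),\qquad Q(A)\to0,\qquad\min_BT\one_A\to1,\qquad Q(B)=t^{(1+\eta)/s+o(1)}. \label{cluster}
\end{equation}
Take $P=(1-\vartheta)Q+\vartheta Q(\cdot|B)$ with $\vartheta=(1+2\eta)t/(1-\varepsilon)$. Then $(P-Q)f_A=\vartheta(1-\varepsilon+o(1))$, and
\begin{equation}
D(P\|Q)\le(\vartheta+Q(B))\log\Big(1+\frac{\vartheta}{Q(B)}\Big)=\vartheta\Big(\frac{1+\eta}{s}-1+o(1)\Big)\log\frac1t . \label{cost}
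\end{equation}
So \eqref{cond} holds, by Lemma~\ref{est}(ii). There are two ways to arrange \eqref{cluster}.

First, let $P_X$ have $s=D(P_Y\|Q_Y)/D(P_X\|Q_X)>0$, and put $k=\lceil(1+\eta)\log(1/t)/D(P_Y\|Q_Y)\rceil$. Let $B$ require the first $k$ input letters to have type within $k^{-1/3}$ of $P_X$. Let $A$ require the first $k$ output letters to have type within $k^{-1/4}$ of $P_Y$. Counting types, Chebyshev's inequality and $W(A)\le Q(A)$ give \eqref{cluster}. In particular $\Lambda_n(\varepsilon)=O(Mt\log n)$ in both (c) and (d). This is the upper bound in (c) for $\lambda=2$.

Second, in case (d), let $u$ maximize $s=\|Tu\|_2^2/v(u)$. Take $A=A_u$ and $B=\{TU>z+\sqrt z\}$. Then \eqref{cluster} follows from \eqref{cramer} and Chebyshev's inequality, since $U$ has bounded conditional variance. Together the two constructions let $s$ approach $\bar s$ in \eqref{cost}, which is the upper bound in (d).

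\emph{Lower bounds on $\Lambda_n(\varepsilon)$.} In case (b), keep $\ell=0$. The variable $\hat PL_1(\cdot,y)$ has mean at most one and variance at most $\psi(y)$, so \eqref{up} gives $m\le\mu+Q\sqrt\psi$. Here $\psi(y)\le(L(y)/M)\one_{L(y)\le M}$. Summing over unit intervals of $\log L$ gives $Q\sqrt\psi=O(n^{-1/2})$. Now \eqref{mcd} gives $\Lambda_n(\varepsilon)\ge(2-o(1))Mt^2$.

In the other cases, take $\ell=\sqrt{\log n}$ and apply Lemma~\ref{transfer} at the threshold $\varepsilon$. By Lemma~\ref{est}(iii), the middle term of $\mathcal E$ is $o(t)$. In (a) we have shown that $d=O(t^2)$, and $\psi^*\le e^{-\ell}$. In (c) and (d) we have $d=O(t\log n)$ and $\psi^*=O(e^{-\ell}/\sqrt n)$. In each case $\mathcal E=o(t)$, so
\begin{equation}
\Lambda_n(\varepsilon)\ge(1-o(1))\,MJ((1-2\eta)t).
\end{equation}

Let $(P,A)$ be feasible for this value of $J$. Put $r=(1-2\eta)t+W(A)/2$ and $D=D(P\|Q)$. Pinsker's inequality gives $D\ge2r^2$. If $r>t^{1/3}$ or $D>1$, then $D$ exceeds all the bounds we need. So assume that $t/2\le r\le t^{1/3}$ and $D\le1$. All estimates below are uniform over such pairs.

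In case (a), $W(A)\le2r\to0$. By Lemma~\ref{est}, $\|g_A\|_2^2\le Q(A)\to0$ and $\Var f_A\to\sigma_\varepsilon^2>0$. Apply \eqref{dv} to $(r/\sigma_\varepsilon^2)(f_A-Qf_A)$. This gives $D\ge(1-o(1))r^2/(2\sigma_\varepsilon^2)$, which proves (a).

In cases (c) and (d), Lemma~\ref{est}(ii) gives $(P-Q)g_A\ge(1-o(1))r$. By \eqref{dv}, for every $\beta>0$,
\begin{equation}
D\ge(1-o(1))\beta r-Q\big(e^{\beta g_A}-1-\beta g_A\big). \label{last}
\end{equation}
Lemma~\ref{hyper} gives $Qg_A^q\le r^{q/p-o(1)}$ whenever $p$ is admissible for $q$.

In case (c), every $p>\lambda$ is admissible for $q=2$. Take $p'>p$ and $\beta=r^{1-2/p'}\le1$. The last term of \eqref{last} is at most $\beta^2r^{2/p-o(1)}=o(\beta r)$. Hence $D\ge(1-o(1))r^{2-2/p'}$. Letting $p'$ decrease to $\lambda$ proves (c).

In case (d), fix $0<K<(1/\bar s-1)/(1-\varepsilon)$ and take $\beta=K\log(1/r)$. Choose a large $q$ and an admissible $p$ with $q/p>1+K(1-\varepsilon)$. Choose $p_2<2$ admissible for $2$, and then $\delta>0$ with $K\delta<2/p_2-1$. We have $g_A\le1-h\le1-\varepsilon+o(1)$ everywhere, since $h=1$ outside $\mathcal T_X$. Splitting at $g_A=\delta$ gives
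\begin{align*}
Q\big(e^{\beta g_A}-1-\beta g_A\big)&\le\beta^2e^{\beta\delta}Qg_A^2+e^{\beta(1-\varepsilon+o(1))}\delta^{-q}Qg_A^q\\
&\le r^{2/p_2-K\delta-o(1)}+r^{q/p-K(1-\varepsilon)-o(1)}=o(r).
\end{align*}
So $D\ge(K-o(1))\,r\log(1/r)$. The function $r\log(1/r)$ is increasing near zero, and $r\ge(1-2\eta)t$. Letting $K$ increase to its limit proves (d).
\end{proof}

\section{Applications}

High probability soft covering is used in secrecy proofs to meet many constraints at once through the union bound \cite{cuff16,goldfeld}. The results above show how far this can go. Suppose that $K$ codebooks each have the distribution of $\mathcal C$, and that $\Lambda_n(z)\to\infty$. Fix $\eta>0$. If $\log K\le(1-\eta)\Lambda_n(z)$, then with probability tending to one all of them have total variation at most $z$, whatever their dependence. If they are independent and $\log K\ge(1+\eta)\Lambda_n(z)$, then with probability tending to one some codebook exceeds $z$.

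For example, take $R>I$ and $K=\lceil\exp(e^{\delta n})\rceil$ independent codebooks. If $R-2E_0(R)<\delta<R$, Theorem~\ref{thm1} shows that the largest total variation among them is, in probability,
\[
m+(1+o(1))\,\sigma\sqrt{2\log K/M}.
\]
Under the assumptions of Theorem~\ref{thm2}, and for $R-2E(R)-\kappa<\delta<R-2E(R)$, it is
\[
m+(1+o(1))\,\rho^2p_n\log K/M .
\]
In the second case, the excess over the mean is exponentially smaller than the margin $\sqrt{\log K/(2M)}$ that \eqref{mcd} would require.

\end{document}
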